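# A Short Proof of the Asymptotic Normality of Kernel Estimators of State-Price Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aït-Sahalia and Lo (1998) estimate the state-price density (SPD) by differentiating a kernel regression of option prices. We give a short proof of the pointwise asymptotic normality of their price, delta, and SPD estimators, both nonparametric and semiparametric. We assume local smoothness, $q>2$ conditional moments, and deterministic undersmoothing bandwidths with a common rate. For $\beta$-mixing data with $\sum_\ell\beta_\ell^{1-2/q}<\infty$ and no repeated regressor vectors, the dependence fits into one finite measure, and Lebesgue's differentiation theorem gives the result at almost every point. Under a strong-mixing rate and bounds on joint densities, it holds at every point. We also correct the printed variances and the smoothing rule for first derivatives.

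---

Option prices reveal what the market will pay for a dollar delivered in each future state. Breeden and Litzenberger (1978) showed that the density of these state prices is, up to discounting, the second derivative of the call price in the strike. Aït-Sahalia and Lo (1998), henceforth AL, turned this identity into an estimator by applying it to a kernel regression.

Their central theoretical result is that this estimator and the accompanying price and delta estimators are asymptotically normal.[1] The limiting variances are those of an independent sample, although the data may be dependent. For the proof and its regularity conditions, AL refer to a general theory of kernel functionals in Aït-Sahalia (1995).

The difficult part of such a result is the central limit theorem for a dependent kernel sum, and three methods are in common use. The first cuts the sample into large and small blocks. The second exchanges the summands for Gaussian variables one at a time. The third, the shortest we know, performs this exchange on characteristic functions (Bardet et al. (2008)). As usually applied, all three bound short lags by a joint density and long lags by a covariance inequality, and then balance the two bounds.

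Our proof compares the kernel sum directly with an independent copy. For $\beta$-mixing data, the error is at most the integral of a pair of kernels against one finite measure, which does not depend on the sample size or the bandwidth. That measure puts no mass on the diagonal, so the error vanishes at almost every point. There is no need to separate short from long lags, to invoke a covariance inequality, or to compute the variance of the dependent sum. A few additional lines give the result at every point under conditions of the classical kind.

Section I states the result, applies it to options, and compares the proof with earlier ones. Section II concludes. The Appendix contains the complete proof.

## I Asymptotic Distribution of the SPD Estimator

### A The Estimator

We observe $W_i=(Y_i,Z_i)$, $i=1,\dots,n$, where $Y_i$ is a call price or an implied volatility and $Z_i\in\mathbb R^d$ lists the option's characteristics. The sequence $(W_i)_{i\in\mathbb Z}$ is identically distributed, and its joint law is invariant under a shift of the index by some $T\ge1$. The case $T=1$ is a stationary series. Larger $T$ accommodates a panel of units, each observed on $T$ dates.

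Let $\pi$ be the density of $Z_i$, and let $M(u)=E[Y_i\mid Z_i=u]$ and $s^2(u)=\mathrm{Var}[Y_i\mid Z_i=u]$. The bandwidths are $h_a=c_ah$, $a=1,\dots,d$, with constants $c_a>0$ and a deterministic sequence $h=h(n)$. Given univariate kernels $k_a$, set

$$
K(v)=\prod_{a=1}^d\frac1{c_a}k_a\Big(\frac{v_a}{c_a}\Big),\qquad 
\hat M(u)=\frac{\sum_{i=1}^nK((u-Z_i)/h)\,Y_i}{\sum_{i=1}^nK((u-Z_i)/h)}. \tag{1}
$$

We place first the regressor in which we differentiate, and write $\partial$ for that derivative.

Dependence is measured between the past and one future observation. For $i<j$, let $\mu_{ij}$ be the joint law of $(W_l)_{l\le i}$ and $W_j$, minus the product of their laws. Let $|\mu_{ij}|$ be its total variation measure, and define

$$
\beta_\ell=\tfrac12\sup_i\,(\text{total mass of }|\mu_{i,i+\ell}|),\qquad 
\alpha_\ell=\sup_i\sup_{A,B}|\mu_{i,i+\ell}(A\times B)|.
$$

These are no larger than the usual $\beta$-mixing and strong-mixing coefficients.

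### B The Limit Distribution

Fix integers $0\le m<p$, an exponent $q\in(2,\infty]$, and a bounded open set $O\subset\mathbb R^d$. Put $\gamma=1-2/q$ and $N=d+p+1$.

**Assumption 1 (regularity).** $E|Y_i|<\infty$. On $O$, the density $\pi$ is positive and bounded, $\pi$ and $M$ are $p$ times continuously differentiable, $s^2$ is continuous, and the conditional $L^q$ norm of $Y_i$ given $Z_i=u$ is bounded.

**Assumption 2 (smoothing).** Each $k_a$ integrates to one, has zero moments of orders $1,\dots,p-m-1$, and is bounded by a multiple of $(1+|v|)^{-N}$. The kernel $k_1$ has $m$ continuous derivatives obeying the same bound. Finally, $nh^{d+2m}\to\infty$ and $nh^{d+2p}\to0$.

**Assumption 3 (dependence).** One of the following holds.

(a) $\sum_\ell\beta_\ell^\gamma<\infty$, and $\Pr(Z_i=Z_j)=0$ for all $i\ne j$.

(b) $\alpha_\ell=o(\ell^{-1-1/\gamma})$, and for some constant $C$, all $i\neq j$, and all Borel sets $D\subset O\times O$,
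$$E\big[(1+|Y_i|)(1+|Y_j|)\,\mathbf 1\{(Z_i,Z_j)\in D\}\big]\le C\,\mathrm{Leb}(D).$$

For a point $z\in O$, write $J(M)=(M(z),\partial M(z),\dots,\partial^mM(z))$.

**Theorem.** *Under Assumptions 1–3, the following holds for Lebesgue-almost every $z\in O$ in case (a), and for every $z\in O$ in case (b). Let $G$ be a real function defined near $J(M)$ and differentiable there, and let $G_m$ be its partial derivative at $J(M)$ in the last argument. Then*

$$
\Big(nh_1^{2m}\prod_{a=1}^dh_a\Big)^{1/2}\big[G(J(\hat M))-G(J(M))\big]\xrightarrow{d}\mathcal N(0,\,G_m^2\Sigma_m), \tag{2}
$$

*where*

$$
\Sigma_m=\frac{s^2(z)}{\pi(z)}\int\big(k_1^{(m)}\big)^2\;\prod_{a=2}^d\int k_a^2 .
$$

Independent data satisfy (b). Case (a) allows options quoted on the same day to share an index level and an interest rate, so that $(Z_i,Z_j)$ has no joint density. When $Y_i$ is bounded, it asks only for $\sum_\ell\beta_\ell<\infty$ and the absence of ties. Neither the condition on ties nor the word "almost" can be dropped from case (a).[2]

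### C Prices, Deltas, and SPDs

AL use the Gaussian kernel $k_{(2)}$, the fourth-order kernel $k_{(4)}(v)=\tfrac12(3-v^2)k_{(2)}(v)$, and $h=n^{-1/(d+2p)}/\ln n$. This bandwidth satisfies Assumption 2 for every $m<p$.

In the fully nonparametric model, $Y_i$ is the call price and $M$ is the pricing function $H$. Let $r$ be the interest rate and $\tau$ the time to maturity. Taking $k_a=k_{(4)}$ for $a\ge2$, we obtain their three limits from (2):

| Estimator | First regressor | $m$ | $p$ | $k_1$ | Limiting variance |
|---|---|---|---|---|---|
| Price, AL (A5) | any | 0 | 4 | $k_{(4)}$ | $\Sigma_0$ |
| Delta, AL (A6) | stock price | 1 | 3 | $k_{(2)}$ | $\Sigma_1$ |
| SPD, AL (A7) | strike | 2 | 4 | $k_{(2)}$ | $e^{2r\tau}\Sigma_2$ |

In the semiparametric model, $Y_i$ is the implied volatility and $M$ is the volatility function. The same three choices, with $G$ equal to its last argument, give AL (A8).

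To pass from volatilities to prices, let $x$ be the variable of differentiation and $\zeta(x)$ the first regressor. Let $\Psi(x,\sigma)$ be the Black-Scholes price with its other inputs fixed. For positive volatility and maturity, the chain rule shows that the $m$th derivative of $\Psi(x,M(\zeta(x),z_2,\dots,z_d))$ is a smooth function $G$ of $J(M)$, with

$$
G_m=\frac{\partial\Psi}{\partial\sigma}\,\zeta'(x)^m .
$$

Thus (2) covers the semiparametric price, delta, and SPD, the last after multiplication by $e^{r\tau}$. The first regressor may be the strike, the futures price, or their ratio.

Two corrections to AL's formulas are needed.

First, the variance printed for (A7) omits the factor $e^{2r\tau}$ and the exponent $d-1$ on $\int k_{(4)}^2$. The derivative variances printed for (A8) contain the conditional variance twice.

Second, AL pair $k_{(2)}$ with the $p=4$ bandwidth for first derivatives. With that pairing the normalized bias can diverge (Appendix IV). Their limit holds with the $p=3$ bandwidth, as in the table. Alternatively, one may keep $p=4$ and take $k_1=k_{(4)}$.

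### D Comparisons with Other Approaches

#### D.1 Blocking

The traditional proof, as in Robinson (1983) and Masry (2005), first computes the variance of the dependent sum. It then chooses two block lengths, discards the small blocks, decouples the large ones, and checks a Lindeberg condition, truncating unbounded responses along the way. The method remains in use; see Schafgans and Zinde-Walsh (2026). We need none of these steps.

#### D.2 Lindeberg's Method

Rio (1995), Dedecker (1998), El Machkouri (2011), and Neumann (2013) avoid blocks by introducing Gaussian variables and controlling Taylor expansions. The closest predecessor of our proof is Lemma 3 of Bardet et al. (2008), which reduces the problem to covariances of complex exponentials. They apply it to univariate density estimation, assuming bounded joint densities and polynomial weak-dependence rates.

The telescoping in our Lemma 1 comes from this literature, and the resulting inequality has the same form as Newman's (1980) for associated variables. We apply it to uncentered summands, so that each factor remains localized near $z$, and we compare with an independent sample rather than a Gaussian one.

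The main simplification is Lemma 2(a). Viennet (1997) summed $\beta$-dependence over all lags into one integrable weight in order to bound integrated risks; see also Dedecker and Merlevède (2017). We retain both regressor values in that sum and use the absence of mass on the diagonal to obtain a limit law. We have not seen this argument elsewhere. Lemma 2(b) is the standard division into short and long lags, so in that case our gain over Bardet et al. is modest.

#### D.3 The Delta Method

At a fixed point, the estimator depends on only $2m+2$ kernel averages. The ordinary delta method therefore suffices, and no functional expansion is needed. This observation is classical; see Schuster (1972), Bierens (1987), and Newey (1994). For independent data, Lemmas 1 and 2 are unnecessary and our proof reduces to the classical one, which we do not claim to shorten.

## II Conclusion

Under Assumptions 1–3, one argument gives the pointwise limit laws of all the AL estimators. Dependence enters through a single error term. In the $\beta$-mixing case, Lebesgue's differentiation theorem shows that this term vanishes almost everywhere. AL's integrated specification and stability tests are separate results that we do not treat, and we do not consider data-driven bandwidths.

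## Appendix

Throughout, $C$ denotes a constant that does not depend on $n$, $\iota=\sqrt{-1}$, and $\mathrm{Cov}(A,B)=E[AB]-E[A]E[B]$. Besides Lévy's continuity theorem, we cite three classical facts.

**(F1) Lyapunov's theorem.** If each row of a triangular array is independent, its variances sum to a limit $\sigma^2\ge0$, and its centered absolute moments of some order $b>2$ have sum tending to zero, then the centered row sums converge to $\mathcal N(0,\sigma^2)$ (Billingsley (1995, Theorem 27.3); for $\sigma=0$, use Chebyshev's inequality).

**(F2) Lebesgue's differentiation theorem.** If $\rho\in L^1(\mathbb R^d)$ and $|\phi(v)|\le C(1+|v|)^{-d-1}$, then $h^{-d}\int\phi((z-u)/h)\rho(u)\,du\to\rho(z)\int\phi$ as $h\to0$, for almost every $z$ (Folland (1999, Theorem 8.15)).

**(F3) Davydov's inequality.** If real variables $A$ and $B$ are measurable with respect to $\sigma$-fields whose strong-mixing coefficient is $\alpha$, then $|\mathrm{Cov}(A,B)|\le8\alpha^\gamma\|A\|_q\|B\|_q$ (Hall and Heyde (1980, Theorem A.5 and Corollary A.2)). For complex variables, replace 8 by 32. This is used only in case (b).

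### I Comparison with an Independent Sample

**Lemma 1.** *For real random variables $x_1,\dots,x_n$, put $\xi_j=e^{\iota x_j}-1$ and $U_j=e^{\iota(x_1+\dots+x_{j-1})}$. Then*

$$
\Big|Ee^{\iota(x_1+\dots+x_n)}-\prod_{j=1}^nEe^{\iota x_j}\Big|\le\sum_{1\le i<j\le n}|\mathrm{Cov}(U_i\xi_i,\xi_j)|. \tag{3}
$$

*Proof.* Since $U_{j+1}=U_j(1+\xi_j)$,
$$EU_{j+1}=(1+E\xi_j)\,EU_j+\mathrm{Cov}(U_j,\xi_j).$$
Because $|1+E\xi_j|\le1$, induction bounds the left side of (3) by $\sum_j|\mathrm{Cov}(U_j,\xi_j)|$. Now substitute $U_j=1+\sum_{i<j}U_i\xi_i$. ∎

### II The Dependence Is Negligible

Define

$$
w_i=(1+|Y_i|)\mathbf 1\{Z_i\in O\},\qquad 
\phi_h(u)=\Big(1+\frac{|u-z|}{h}\Big)^{-N},\qquad 
F_i=w_i\,\phi_h(Z_i).
$$

Assumption 1 and a change of variables give

$$
\|w_i\|_q<\infty,\qquad \|F_i\|_b=O(h^{d/b})\quad\text{for }1\le b\le q. \tag{4}
$$

For $i<j$, let $\Gamma_{ij}$ be the supremum of $|\mathrm{Cov}(A,B)|$ over complex functions $A$ of $(W_l)_{l\le i}$ and $B$ of $W_j$ such that $|A|\le F_i$ and $|B|\le F_j$.

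**Lemma 2.** *We have $\sum_{1\le i<j\le n}\Gamma_{ij}=o(nh^d)$ for almost every $z\in O$ in case (a), and for every $z\in O$ in case (b).*

*Proof in case (a).* Define a measure on $O\times O$ by

$$
\lambda(D)=\sum_{i=1}^T\sum_{j>i}\int w_iw_j\,\mathbf 1\{(Z_i,Z_j)\in D\}\,d|\mu_{ij}| .
$$

Since $\mathrm{Cov}(A,B)=\int AB\,d\mu_{ij}$, shift invariance gives

$$
\frac1{nh^d}\sum_{1\le i<j\le n}\Gamma_{ij}\le h^{-d}\int\phi_h(u)\phi_h(u')\,\lambda(du,du'). \tag{5}
$$

The measure $|\mu_{ij}|$ is at most the sum of the joint law and the product law. This has three consequences.

- By Hölder's inequality, $\int w_iw_j\,d|\mu_{ij}|\le2\|w_1\|_q^2\,\beta_{j-i}^\gamma$. Hence $\lambda$ is finite.
- Under both laws, $Z_i$ has density $\pi$ on $O$. Hence the first marginal of $\lambda$ is absolutely continuous.
- Under both laws, the event $\{Z_i=Z_j\in O\}$ is null. Hence $\lambda$ puts no mass on the diagonal.

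For $\eta=1,\frac12,\frac13,\dots$, restrict $\lambda$ to the strip $\{|u-u'|\le\eta\}$ and let $\rho_\eta$ be the density of the first marginal of this restriction. On the strip, use $\phi_h(u')\le1$. Off the strip, one of $u,u'$ is farther than $\eta/2$ from $z$, so $\phi_h(u)\phi_h(u')\le(2h/\eta)^N$. The right side of (5) is therefore at most

$$
h^{-d}\int\phi_h(u)\rho_\eta(u)\,du+O(h^{N-d}).
$$

By (F2), for almost every $z$ and all these $\eta$, this bound converges to $\rho_\eta(z)\int(1+|v|)^{-N}dv$. As $\eta\downarrow0$, the functions $\rho_\eta$ decrease almost everywhere, and their integrals tend to the mass of the diagonal, which is zero. Thus $\rho_\eta(z)\to0$ for almost every $z$. ∎

*Proof in case (b).* The joint-density bound gives $E[F_iF_j]\le Ch^{2d}$. With (4) and (F3), we obtain

$$
\Gamma_{i,i+\ell}\le C\min\{h^{2d},\ \alpha_\ell^\gamma h^{2d/q}\}.
$$

Fix $\varepsilon>0$. The lags $\ell\le\varepsilon h^{-d}$ contribute at most $C\varepsilon h^d$ to the sum over $\ell$. Since $\alpha_\ell^\gamma=o(\ell^{-1-\gamma})$, the remaining lags contribute $o(h^{d\gamma+2d/q})=o(h^d)$. Both bounds are uniform in $i$, and $\varepsilon$ is arbitrary. ∎

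### III Proof of the Theorem

Fix a point $z$ at which the conclusion of Lemma 2 holds, and put $R_n=(nh^{d+2m})^{1/2}$. Let $\hat\pi$ and $\hat g$ be the averages

$$
\hat f(u)=\frac1{nh^d}\sum_{i=1}^nV_i\,K\Big(\frac{u-Z_i}h\Big)
$$

with $V_i=1$ and $V_i=Y_i-M(z)$, respectively. Their targets $f$ are $\pi$ and $g=(M-M(z))\pi$. Then

$$
\hat M=M(z)+\hat g/\hat\pi,\qquad M=M(z)+g/\pi,\qquad g(z)=0. \tag{6}
$$

Steps 1 and 2 apply to either average and to each derivative order $0\le\nu\le m$. By Assumption 2, $|\partial^\nu K(v)|\le C(1+|v|)^{-N}$.

**Step 1: Bias.** Choose a smooth function $\chi$ with compact support in $O$ that equals one near $z$. Replacing $V_i$ by $\chi(Z_i)V_i$ changes $\partial^\nu\hat f(z)$ by $O(h^{N-d-\nu})=O(h^{p-m})$ in $L^1$. After this replacement,

$$
E\,\partial^\nu\hat f(z)=\int K(v)\,\partial^\nu(\chi f)(z-hv)\,dv=\partial^\nu f(z)+O(h^{p-m}).
$$

The last equality follows from Taylor's formula and the vanishing moments of $K$, because $\partial^\nu(\chi f)$ has $p-m$ bounded derivatives. Since $R_nh^{p-m}\to0$,

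$$
R_n\big[\partial^\nu\hat f(z)-\partial^\nu f(z)\big]=h^{m-\nu}S_n+o_p(1), \tag{7}
$$

where

$$
S_n=\frac1{(nh^d)^{1/2}}\sum_{i=1}^n(\psi_i-E\psi_i),\qquad 
\psi_i=\chi(Z_i)V_i\,(\partial^\nu K)\Big(\frac{z-Z_i}h\Big).
$$

**Step 2: Normality.** Fix $t\in\mathbb R$ and apply Lemma 1 to $x_i=t\psi_i/(nh^d)^{1/2}$. Since $|\psi_i|\le CF_i$,

$$
|U_i\xi_i|=|\xi_i|\le|x_i|\le\frac{C|t|F_i}{(nh^d)^{1/2}}.
$$

The right side of (3) is therefore at most $Ct^2(nh^d)^{-1}\sum_{i<j}\Gamma_{ij}$, which tends to zero by Lemma 2. Centering multiplies both characteristic functions in (3) by the same number of modulus one. We may thus find the limit law of $S_n$ as if the $\psi_i$ were independent.

By (4), $(E\psi_i)^2=O(h^{2d})$. A change of variables and dominated convergence then give

$$
h^{-d}\,\mathrm{Var}[\psi_i]\to\sigma_\nu^2\equiv\pi(z)\,E[V_i^2\mid Z_i=z]\int(\partial^\nu K)^2 .
$$

With $b=\min(q,3)$, the Lyapunov sum is $O((nh^d)^{1-b/2})\to0$, again by (4). Hence $S_n\xrightarrow{d}\mathcal N(0,\sigma_\nu^2)$ by (F1).

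**Step 3: The delta method.** By (6) and the quotient rule, $G(J(\hat M))$ is a fixed function $\Phi$ of the $2m+2$ numbers $\partial^\nu\hat g(z)$ and $\partial^\nu\hat\pi(z)$. At their targets, $\Phi$ is differentiable and equals $G(J(M))$.

By (7), the errors in these numbers are $o_p(1/R_n)$ for $\nu<m$ and $O_p(1/R_n)$ for $\nu=m$. In particular, the estimator is well defined with probability tending to one.

The partial derivatives of $\Phi$ with respect to $\partial^mg$ and $\partial^m\pi$ are $G_m/\pi(z)$ and $-G_mg(z)/\pi(z)^2=0$. Therefore

$$
\begin{aligned}
R_n\big[G(J(\hat M))-G(J(M))\big]
&=\frac{G_m}{\pi(z)}\,R_n\big[\partial^m\hat g(z)-\partial^mg(z)\big]+o_p(1)\\
&\xrightarrow{d}\mathcal N\Big(0,\ G_m^2\,\frac{s^2(z)}{\pi(z)}\int(\partial^mK)^2\Big).
\end{aligned}
$$

Finally, (1) gives $c_1^{2m}\big(\prod_ac_a\big)\int(\partial^mK)^2=\int(k_1^{(m)})^2\prod_{a\ge2}\int k_a^2$. Multiplying by $(c_1^{2m}\prod_ac_a)^{1/2}$ yields (2). ∎

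### IV Bandwidth Selection for the Delta

This section justifies the second correction in Section I.C and is not part of the proof. Take independent data satisfying Assumption 1 with $p=4$. Let $m=1$, $k_1=k_{(2)}$, $k_a=k_{(4)}$ for $a\ge2$, and $h=n^{-1/(d+8)}/\ln n$. Suppose that $\pi$ is constant near $z$ and that $\partial^3M(z)\ne0$.

Step 2 does not use the vanishing moments of the kernels, so the random errors remain $O_p(1/R_n)$. They are $o_p(h^2)$ because $R_n^2h^4=nh^{d+6}\to\infty$.

The expansion in Step 1 shows that all four biases are $O(h^2)$, and that the bias of $\partial\hat g(z)$ is $\frac12h_1^2\pi(z)\partial^3M(z)+o(h^2)$. Since $g(z)=\partial\pi(z)=0$ and $\hat\pi(z)$ has bias $o(h^2)$, the quotient rule gives

$$
\partial\hat M(z)-\partial M(z)=\tfrac12h_1^2\,\partial^3M(z)+o_p(h^2).
$$

After multiplication by $R_n$, this error diverges in probability.

## Footnotes

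1. AL state no numbered theorem. We take their main theorem to be equations (A5)–(A8) and the semiparametric consequences drawn from them, using the numbering of the draft of June 3, 1997. We have not been able to consult the working paper to which they refer for regularity conditions. We therefore state our own, and do not claim that the two lists coincide.

2. Take $m=0$, $T=2$, even kernels, and independent units $(Y,Z)$ in which $Y$ is nondegenerate and independent of $Z$. Listing each unit twice doubles the limiting variance at every point. If $Z$ is symmetric about $z$, we may instead list $(Y,Z)$ and $(Y,2z-Z)$. There are then no ties, and $\beta_\ell=0$ for $\ell\ge2$. Yet for even $n$, $\hat M(z)$ is exactly the estimate from $n/2$ independent units, so the limiting variance at $z$ is again doubled.
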